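# A Short Proof of the DefiniteBoost Bound without the Golden–Thompson Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence analysis of DefiniteBoost, the algorithm of Tsuda, Rätsch and Warmuth for finding a positive definite matrix of trace one under linear constraints. Their main theorem bounds the dual objective by a product of explicit factors, and its proof rests on the Golden–Thompson inequality. We prove the same bound from first principles. After rescaling, the normalization factor $z$ of the update satisfies $z''\le z'$ as a function of the step size. This follows from the arithmetic–geometric mean inequality for two numbers, and integrating it gives exactly the required factor. The proof applies whenever the step size is defined. We correct a sign misprint in the published step size, with which the bound would fail even for diagonal matrices. The same differential inequality gives the relative loss bounds of the Matrix Exponentiated Gradient update, for the square loss and trace-one parameters, with the original constants.

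## 1 Introduction

Many multiplicative algorithms for probability vectors have counterparts for positive definite matrices of trace one. Tsuda, Rätsch and Warmuth [13, 14] introduced two of them: the *Matrix Exponentiated Gradient* (MEG) update, which extends the EG update [9], and *DefiniteBoost*, which extends AdaBoost [6, 12]. Both add a symmetric matrix to the logarithm of the parameter, exponentiate, and divide by the trace. In both cases the work lies in bounding this trace, the normalization factor.

The original analysis splits the exponential with the Golden–Thompson inequality, $\operatorname{tr}e^{H+K}\le\operatorname{tr}(e^He^K)$, and then applies a matrix form of Jensen's inequality. Recent work obtains the same one-step bound in the same way [8]. The whole difficulty of non-commutativity is thus passed to the Golden–Thompson inequality, which needs a substantial proof of its own [1, 4, 10].

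A more elementary tool is the bound on the second derivative of $\operatorname{tr}\exp$ by the expression one would get for commuting matrices. It is classical in statistical mechanics, as a bound on the Duhamel two-point function [3]. Nesterov [11] used it in optimization, and it has been applied to matrix multiplicative weights [2, Lemma 2]. In those applications it gives quadratic upper bounds on the logarithm of the normalization factor, which are too weak to give the DefiniteBoost factor.

In this paper we observe that the second-derivative bound suffices if it is integrated exactly. Rescale the constraint matrix to a matrix $A$ with eigenvalues in $[0,1]$. Then $A^2\preceq A$, and the bound closes into the linear differential inequality $z''\le z'$. This gives the main theorem of [13], their Theorem 4.1, for arbitrary symmetric constraint matrices whenever the step size is defined. (The step size needs a sign correction, explained in Section 4.2.) The complete proof consists of Lemma 2.1 and a substitution in Section 4.1, and it quotes no matrix trace inequality. The bounds themselves are those of [13]; our contribution is the proof.

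## 2 The Normalization Factor

All matrices are real and $d\times d$. We write $A\preceq B$ if $B-A$ is symmetric positive semi-definite. A *parameter matrix* is a symmetric positive definite matrix of trace one.

**Lemma 2.1** *Let $W$ be a parameter matrix and let $A$ be symmetric with $0\preceq A\preceq I$. Put $p=\operatorname{tr}(WA)$ and $z(s)=\operatorname{tr}\exp(\log W+sA)$. Then, for all real $s$,*

$$z''(s)\le z'(s)\qquad\text{and}\qquad z(s)\le 1-p+pe^s. \tag{1}$$

**Proof** Let $M=\log W+sA$. Integrating the derivative of $u\mapsto e^{u(M+hA)}e^{(1-u)M}$ over $[0,1]$ gives $e^{M+hA}-e^M=h\int_0^1e^{u(M+hA)}Ae^{(1-u)M}\,du$. Dividing by $h$ and letting $h\to0$ gives Duhamel's formula $\frac{d}{ds}e^M=\int_0^1e^{uM}Ae^{(1-u)M}\,du$. Since the trace is cyclic,

$$z'(s)=\operatorname{tr}(Ae^M),\qquad z''(s)=\int_0^1\operatorname{tr}\big(Ae^{uM}Ae^{(1-u)M}\big)\,du .$$

Fix $s$ and use an orthonormal eigenbasis of $M$, so that $e^M=\operatorname{diag}(w_1,\dots,w_d)$ with $w_i>0$. The integrand is

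$$\sum_{i,j}A_{ij}^2\,w_i^{1-u}w_j^{u}\;\le\;\sum_{i,j}A_{ij}^2\big((1-u)w_i+uw_j\big)\;=\;\sum_i(A^2)_{ii}\,w_i\;\le\;\sum_iA_{ii}\,w_i\;=\;z'(s).$$

Here we used, in order, the weighted arithmetic–geometric mean inequality, $A_{ij}=A_{ji}$, and $A^2\preceq A$. Hence $z''\le z'$.

It follows that $e^{-s}z'(s)$ is nonincreasing, and it equals $p$ at $s=0$. So the derivative of $z(s)-pe^s$ is nonnegative for $s\le0$ and nonpositive for $s\ge0$. Therefore $z(s)-pe^s\le z(0)-p=1-p$. ∎

## 3 On-line Learning

This section shows that Lemma 2.1 also covers the on-line results of [13]. It is not needed for Section 4.

In trial $t$ the learner holds a parameter matrix $W_t$ and sees a symmetric matrix $X_t$. It predicts $\hat y_t=\operatorname{tr}(W_tX_t)$ and pays $(y_t-\hat y_t)^2$, where $y_t\in\mathbb R$ is the label. The MEG update with learning rate $\eta$ is

$$W_{t+1}=\frac1{Z_t}\exp(\log W_t+\delta_tX_t),\qquad \delta_t=2\eta(y_t-\hat y_t), \tag{2}$$

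where $Z_t$ makes the trace one.

A *comparison matrix* $U$ is symmetric positive semi-definite with trace one. Progress towards $U$ is measured by the von Neumann divergence $\Delta(U,W)=\operatorname{tr}(U\log U-U\log W)$, with $0\log0=0$. This divergence is nonnegative. Indeed, if $U$ and $W$ have orthonormal eigenvectors $u_i$, $v_j$ and eigenvalues $\mu_i$, $w_j$, then

$$\Delta(U,W)=\sum_{i,j}(u_i^\top v_j)^2\big(\mu_i\log(\mu_i/w_j)-\mu_i+w_j\big),$$

and every term is nonnegative.

### 3.1 Relative Loss Bounds

Following [9, 13], we treat one trial and then sum. Only a quadratic bound is needed here, so the argument is essentially the known smoothness argument [11], arranged as in the usual proof of Hoeffding's lemma.

**Lemma 3.1** *Let $W_t$ be a parameter matrix and $U$ a comparison matrix. Suppose that the eigenvalues of $X_t$ lie in an interval of length $R$. If $b>0$ and $0<a\le\eta=2b/(2+R^2b)$, then*

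$$a(y_t-\hat y_t)^2-b\big(y_t-\operatorname{tr}(UX_t)\big)^2\le\Delta(U,W_t)-\Delta(U,W_{t+1}).$$

**Proof** Write $X_t=\lambda I+RA$ with $0\preceq A\preceq I$, and apply Lemma 2.1 with $W=W_t$. We have $(\log z)''\le z'/z-(z'/z)^2\le 1/4$, so $\log z(s)\le ps+s^2/8$. Hence

$$\log Z_t=\delta_t\lambda+\log z(\delta_tR)\le\delta_t\hat y_t+\delta_t^2R^2/8 .$$

Put $g=y_t-\hat y_t$ and $h=y_t-\operatorname{tr}(UX_t)$. By (2) and the identity $\eta^2R^2/2=\eta-\eta^2/b$,

$$\begin{aligned}\Delta(U,W_t)-\Delta(U,W_{t+1})&=\delta_t\operatorname{tr}(UX_t)-\log Z_t\\&\ge2\eta g(g-h)-\eta^2R^2g^2/2\\&=\eta g^2-bh^2+(\eta g-bh)^2/b\;\ge\;ag^2-bh^2.\qquad\blacksquare\end{aligned}$$

**Lemma 3.2** *Let $W_1$ be a parameter matrix and $U$ a comparison matrix. Suppose that the eigenvalues of each $X_t$ lie in an interval of length $R>0$. If $c>0$ and $\eta=2c/(R^2(2+c))$, then*

$$\sum_{t=1}^T(y_t-\hat y_t)^2\le\Big(1+\frac c2\Big)\sum_{t=1}^T\big(y_t-\operatorname{tr}(UX_t)\big)^2+\Big(\frac12+\frac1c\Big)R^2\,\Delta(U,W_1).$$

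**Proof** Sum Lemma 3.1 over $t$ with $b=c/R^2$ and $a=\eta$. Use $\Delta(U,W_{T+1})\ge0$ and divide by $\eta$. ∎

## 4 Bregman Projection and DefiniteBoost

Let $W_1$ be a parameter matrix and let $C_1,\dots,C_n$ be symmetric. The Bregman projection problem is to minimize $\Delta(W,W_1)$ subject to $\operatorname{tr}W=1$ and $\operatorname{tr}(WC_j)\le0$ for all $j$. Its dual [13] is to minimize the logarithm of

$$\operatorname{tr}\exp\Big(\log W_1-\sum_{j=1}^n\gamma_jC_j\Big)$$

over $\gamma\ge0$. As in [13], we bound this trace. The duality itself plays no part in the proof.

### 4.1 Approximate Bregman Projections

In step $t$, DefiniteBoost picks the index $j_t$ of a most violated constraint. Let $r_t=\operatorname{tr}(W_tC_{j_t})$, and let $[\lambda_t^{\min},\lambda_t^{\max}]$ be an interval containing the eigenvalues of $C_{j_t}$, and hence also $r_t$. The update is

$$W_{t+1}=\frac1{Z_t}\exp(\log W_t-\alpha_tC_{j_t}),\qquad Z_t=\operatorname{tr}\exp(\log W_t-\alpha_tC_{j_t}), \tag{3}$$

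with step size

$$\alpha_t=\frac1{\lambda_t^{\max}-\lambda_t^{\min}}\,\log\frac{1-r_t/\lambda_t^{\min}}{1-r_t/\lambda_t^{\max}}. \tag{4}$$

Formula (4) defines a real number exactly when $0$ and $r_t$ both lie strictly between $\lambda_t^{\min}$ and $\lambda_t^{\max}$. If $r_t\ge0$, as it is for a violated constraint, then $\alpha_t\ge0$. The dual variables after $T$ steps are $\gamma_j=\sum_{t\le T:\,j_t=j}\alpha_t$.

**Theorem 4.1** *Let $W_1$ be a parameter matrix and let $C_1,\dots,C_n$ be symmetric. Run (3) and (4) with any indices $j_1,\dots,j_T$ for which the step sizes are defined. Then*

$$\operatorname{tr}\exp\Big(\log W_1-\sum_{j=1}^n\gamma_jC_j\Big)\le\prod_{t=1}^T\rho(r_t),$$

*where*

$$\rho(r_t)=\Big(1-\frac{r_t}{\lambda_t^{\max}}\Big)^{\frac{\lambda_t^{\max}}{\lambda_t^{\max}-\lambda_t^{\min}}}\Big(1-\frac{r_t}{\lambda_t^{\min}}\Big)^{\frac{-\lambda_t^{\min}}{\lambda_t^{\max}-\lambda_t^{\min}}}.$$

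**Proof** By (3), $\log W_{t+1}=\log W_t-\alpha_tC_{j_t}-(\log Z_t)I$. Summing over $t$ and exponentiating gives

$$\exp\Big(\log W_1-\sum_j\gamma_jC_j\Big)=Z_1\cdots Z_T\,W_{T+1}.$$

Since $\operatorname{tr}W_{T+1}=1$, it suffices to show that $Z_t\le\rho(r_t)$.

Drop the index $t$, write $C$ for $C_{j_t}$, and set $R=\lambda^{\max}-\lambda^{\min}$ and

$$A=\frac{\lambda^{\max}I-C}{R},\qquad s=\alpha R,\qquad q=\frac{\lambda^{\max}}R,\qquad x=1-\frac r{\lambda^{\max}},\qquad y=1-\frac r{\lambda^{\min}}.$$

Then $0\preceq A\preceq I$ and $-\alpha C=sA-qsI$, and (4) says that $e^s=y/x$. Moreover, $p=\operatorname{tr}(WA)=qx$ and $1-p=(1-q)y$. Lemma 2.1 now gives

$$Z=e^{-qs}z(s)\le e^{-qs}(1-p+pe^s)=(x/y)^q\big((1-q)y+qy\big)=x^qy^{1-q}=\rho(r).\qquad\blacksquare$$

In the same notation, $\rho(r)=x^qy^{1-q}\le qx+(1-q)y=1$, with equality only if $x=y$, that is, $r=0$. So every step on a violated constraint strictly lowers the dual objective.

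### 4.2 The Step Size

Equation (13) of [13] has the ratio $(1+r_t/\lambda_t^{\max})/(1+r_t/\lambda_t^{\min})$ inside the logarithm. This agrees with (4) when $\lambda_t^{\min}=-\lambda_t^{\max}$. In general it must be read as (4), because *no other function of $r_t,\lambda_t^{\min},\lambda_t^{\max}$ makes the theorem true*.

To see this, take $T=n=1$, $C=\operatorname{diag}(\lambda^{\min},\lambda^{\max})$ and $W_1=\operatorname{diag}(p,1-p)$, where $p=(\lambda^{\max}-r)/R$. Then $A=\operatorname{diag}(1,0)$ and (1) holds with equality, so the step (4) gives $Z=\rho(r)$. As a function of the step size,

$$Z(\alpha)=pe^{-\alpha\lambda^{\min}}+(1-p)e^{-\alpha\lambda^{\max}}$$

is strictly convex, and its derivative vanishes at (4). Every other step therefore gives $Z>\rho(r)$. For instance, with $C=\operatorname{diag}(-1,2)$ and $W_1=I/2$, the printed step gives $Z^3=343/400$, whereas $\rho^3=27/32$. The same argument shows that the factor $\rho$ cannot be improved.

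### 4.3 Relation to Boosting

For the interval $[-1,1]$ we get $\alpha_t=\frac12\log\frac{1+r_t}{1-r_t}$ and $\rho(r_t)=\sqrt{1-r_t^2}$, as for AdaBoost [12]. The analysis of AdaBoost in [6] rests on the inequality

$$\beta^a\le1+(\beta-1)a\qquad(\beta>0,\ 0\le a\le1),$$

which can be read in two ways. As a function of $a$, the left side is convex and lies below its chord. Carrying this reading over to matrices bounds $e^{sA}$, which must first be separated from $W$. That is what the Golden–Thompson inequality is used for.

As a function of $\beta$, the left side is concave and lies below its tangent at $\beta=1$. Lemma 2.1 carries over this second reading: $z''\le z'$ says precisely that $z$ is concave in $\beta=e^s$. Concavity can be checked at one point at a time, in a single eigenbasis, so the exponential never has to be split.

## 5 Comparison with Other Proofs

The telescoping product and the scalar substitution in Theorem 4.1 come from the analysis of AdaBoost and are common to all approaches. The approaches differ in how they reach $z(s)\le1-p+pe^s$.

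*The classical route.* The analysis in [13, 14] uses the matrix Jensen inequality and the Golden–Thompson inequality. The standard proof of the latter [1, 4] needs the Lie product formula and the inequality $\operatorname{tr}[(PQ)^{2^k}]\le\operatorname{tr}(P^{2^k}Q^{2^k})$ for positive definite $P$ and $Q$. That inequality is in turn proved by an induction with the Cauchy–Schwarz inequality, or by majorization.

*The matrix binomial inequality.* Kumar and Meka [10] recently derived the Golden–Thompson inequality without the product formula. They prove a trace inequality for $\max(x,0)^3$ along a path of truncated matrices, integrate it to handle all powers, and sum the exponential series. Their result is much more general than what is needed here, and its proof is correspondingly longer.

*Data processing.* The bound also follows by convex duality from the monotonicity of $\Delta$ under the two-outcome measurement $(A,I-A)$. This monotonicity follows from Frenkel's integral formula [5], which now has short elementary proofs [7, 15]. With the proof in [7], this route uses Sylvester's law of inertia, an integral representation of the matrix logarithm, and an exchange of improper integrals. It then needs the monotonicity of the trace of the positive part under the measurement, and finally the duality step.

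Lemma 2.1 replaces each of these chains by the derivative of the matrix exponential, one line of inequalities between real numbers, and the monotonicity of $e^{-s}z'(s)$.

## 6 Conclusion

We derived the DefiniteBoost bound, with the corrected step size, and the square-loss bounds for the trace-one MEG update from the single inequality $z''\le z'$. Integrating it exactly gives the first, and weakening it to $(\log z)''\le1/4$ gives the second. In both cases, non-commutativity costs only one use of the arithmetic–geometric mean inequality.
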